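# The NH Conjugate Gradient Method with Exact Line Search Absorbs Small Scaling Errors on Marchenko–Pastur Quadratics Exactly When Its Polak–Ribière Weight Is Positive

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid NH method of Sulaiman et al. multiplies its conjugate gradient (CG) parameter by the previous step instead of the previous direction. Its momentum therefore depends on the scale of the objective, and it generally loses conjugacy even on quadratics. We study the method with exact line search on quadratics whose spectral measure is the Marchenko–Pastur law or a small analytic perturbation of it. Let $h$ be the Polak–Ribière share of the parameter, and let $\theta$ be the scale factor, whose correct value is $1$. If $h>0$ and $|\theta-1|\le ch^2$, the method stays less than one iteration behind linear CG forever. The constant $c>0$ is uniform as the condition number tends to infinity. For the Marchenko–Pastur law itself we prove a lower bound: if $h=0$, the delay is unbounded for every $\theta\ne1$. This follows from a constraint on all momentum methods with bounded coefficients. Finally, the results are applied to quadratics with Wishart Hessians.

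**MSC:** 65K10, 65F10, 90C52

**Keywords:** Hybrid conjugate gradient method; Optimal convergence rate; Lower bound; Marchenko–Pastur law

## 1. Introduction

Conjugate gradient (CG) methods are a standard tool for the problem

$$\min_x \eta(x). \tag{1.1}$$

They store few vectors, and on convex quadratics linear CG is optimal among the methods that move in the span of the observed gradients. Write $q_k=\nabla\eta(x_k)$, $y_k=q_{k+1}-q_k$ and

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k. \tag{1.2}$$

Sulaiman et al. [1] require the modified Wolfe conditions

$$\eta(x_{k+1})-\eta(x_k)\le\phi\alpha_kq_k^Td_k-\sigma\alpha_k^2\|d_k\|^2,\qquad q_{k+1}^Td_k\ge\rho q_k^Td_k, \tag{1.3}$$

with $0<\sigma<\phi<\rho<1$. Their NH method takes $d_0=-q_0$ and

$$d_k=-q_k+\beta_k\Big(s_{k-1}-\frac{q_k^Ts_{k-1}}{\|q_k\|^2}q_k\Big),\qquad
\beta_k=\frac{r_1q_k^Ty_{k-1}+r_2\|q_k\|^2}{r_3\|q_{k-1}\|^2+r_4d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

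For positive weights, a bounded level set and a Lipschitz gradient, they prove that $\liminf\|q_k\|=0$.

The parameter in (1.4) blends the Fletcher–Reeves (FR), Dai–Yuan, Hestenes–Stiefel and Polak–Ribière–Polyak (PRP) formulas, as do the earlier families discussed in [2]. The unusual feature is that it multiplies $s_{k-1}$ rather than $d_{k-1}$. The classical coefficient thus acquires a factor $\alpha_{k-1}$, which changes when $\eta$ is multiplied by a constant. We ask whether the optimality of CG can survive this systematic error, and whether the weights matter.

Perturbations of CG have been studied for a long time. Powell [3] showed that a wrong initial direction leads, on a quadratic, either to termination or to merely linear convergence. Greenbaum [4] treated rounding errors, and Golub and Ye [5] treated inexact preconditioning. Their rate bounds deteriorate with the size of the error. Das Gupta et al. [6] obtained worst-case bounds for FR and PRP on smooth strongly convex functions, and these show no acceleration.

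More is known for regular spectra. Deift and Trogdon [7] determined the behavior of linear CG on Wishart matrices. Pedregosa and Scieur [8] derived optimal methods for the Marchenko–Pastur law. Scieur and Pedregosa [9] proved that the coefficients of exactly optimal methods tend to those of Polyak's heavy ball method. The closest stability result is due to Chen and Trogdon [10]. They prove forward stability of the Lanczos process for regular spectra, when the errors are smaller than an inverse power of the number of iterations. We know of no earlier result in which an error of fixed size in the CG parameter, repeated forever, costs less than one iteration in total.

Our results concern exact line search and use the quantities $h$ and $\theta$ defined in (2.1).

- On spectra close to the Marchenko–Pastur law, NH is always less than one iteration behind linear CG, provided that $h>0$ and $|\theta-1|\le ch^2$ (Theorem 2.6).
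- On the Marchenko–Pastur law, a momentum method with bounded coefficients and bounded delay must use Polyak's step and momentum, in geometric mean, over arbitrarily long stretches (Theorem 3.2). Consequently, NH with $r_1=0$ has unbounded delay at every scale but one (Theorem 3.3).
- Some assumption on the spectrum is needed, since fixed weights with $r_2>0$ give no worst-case acceleration (Proposition 3.4).

Section 2 describes the method and proves the upper bound. Section 3 contains the lower bounds and an application to random quadratics. Section 4 concludes.

## 2. Description of the Algorithm and Its Rate

Let $\eta(x)=\frac12x^TAx-b^Tx$ on a real Hilbert space, with minimum value $\eta^*$. Here $A$ is self-adjoint with spectrum in $[\mu,L]$, and $0<\mu<L$. Finite dimension is treated in Section 3.1. We allow all weights $r_i\ge0$ with $r_1+r_2>0$ and $r_3+r_4>0$. Put $\kappa=L/\mu$ and

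$$t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \tau=\frac{(\sqrt L+\sqrt\mu)^2}{4},\quad h=\frac{r_1}{r_1+r_2},\quad \theta=\frac{r_1+r_2}{\tau(r_3+r_4)}. \tag{2.1}$$

Exact line search gives $q_k^Ts_{k-1}=0$ and $d_{k-1}^Ty_{k-1}=\|q_{k-1}\|^2$, so the method takes the following form.

**Algorithm 1: NH with exact line search**

*Step 1.* Given $x_0$, set $d_0=-q_0$ and $k=0$.

*Step 2.* If $q_k=0$, stop. Otherwise set $\alpha_k=\|q_k\|^2/d_k^TAd_k$ and apply (1.2).

*Step 3.* Set
$$\beta_{k+1}=\theta\tau\,\frac{\|q_{k+1}\|^2-h\,q_{k+1}^Tq_k}{\|q_k\|^2},\qquad d_{k+1}=-q_{k+1}+\beta_{k+1}s_k.$$
Increase $k$ by one and return to Step 2.

The linear CG iterate $x_k^{CG}$ minimizes $\eta$ over $x_0+\mathcal K_k$, where $\mathcal K_k=\operatorname{span}\{q_0,\dots,A^{k-1}q_0\}$. For any method with $x_k\in x_0+\mathcal K_k$, define the *lag*

$$\ell_k=\frac{\eta(x_k)-\eta(x_k^{CG})}{\eta(x_{k-1}^{CG})-\eta(x_k^{CG})}\ge0,\qquad k\ge1.$$

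Thus $\ell_k<1$ means that $x_k$ has a smaller objective value than $x_{k-1}^{CG}$.

Parametrize $[\mu,L]$ by $\lambda=\tau(1-tz)(1-t/z)$, with $z=e^{i\omega}$ and $0\le\omega\le\pi$. The Marchenko–Pastur law is

$$d\nu=\frac{\sqrt{(L-\lambda)(\lambda-\mu)}}{2\pi\tau t^2\lambda}\,d\lambda=\frac{2\tau}{\pi}\frac{\sin^2\omega}{\lambda}\,d\omega .$$

**Assumption 2.1.** Up to a fixed positive factor, $q_0^TP(A)q_0=\int P\,w\,d\nu$ for every polynomial $P$. The weight $w=\sum_{j\in\mathbb Z}w_jz^j$ is positive and has real, absolutely summable coefficients with $w_j=w_{-j}$.

**Remark 2.2.** Dividing $\eta$ by $\tau$, with $\theta$ and $h$ fixed, does not change the iterates. Rescaling $q_0$ does not change $\alpha_k$, $\beta_k$ or $\ell_k$. In proofs under Assumption 2.1 we therefore take $\tau=1$ and take the factor to be $1$. We identify $P(A)q_0$ with the polynomial $P$. Each $q_k$ is then a polynomial equal to $1$ at $\lambda=0$, so the algorithm never stops.

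For a real Laurent series $F$, let $[z^j]F$ denote its $j$th coefficient, and let $F^*(z)=F(1/z)$. The norms $\|F\|_2$ and $\|F\|_\infty$ are those of the coefficient sequence. We also use the submultiplicative norm

$$\|F\|_R=\sum_jR^{\max(j,0)}\,\big|[z^j]F\big|,\qquad R=\sqrt{1+h/2}.$$

For a Laurent polynomial $F$ and $k\in\mathbb Z$, define

$$D_kF=\frac{z^{-k-1}F-z^{k+1}F^*}{z^{-1}-z},\qquad Q_kF=D_k\big((1-tz)F\big).$$

Both are Laurent polynomials invariant under $z\mapsto1/z$, so they are polynomials in $\lambda$. Finally, let

$$B=\frac{1-tz}{1-t/z}=-tz+(1-t^2)\sum_{j\ge0}t^jz^{-j}.$$

Direct calculation gives

$$\|B\|_R\le4,\qquad B\,(1-z/t)=z^2-z/t,\qquad(1-B)(1-z/t)=1-z^2. \tag{2.2}$$

**Lemma 2.3.** *Let $F,G$ be real Laurent polynomials and let $S$ be a polynomial in $\lambda$. Then $D_k(zF)=D_{k-1}F$, $Q_k(zF)=Q_{k-1}F$, and*

$$Q_kF=D_kF-tD_{k-1}F,\qquad\lambda D_kF=Q_kF-tQ_{k+1}F, \tag{2.3}$$

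$$D_k\big(z^k(1-z/t)S\big)=S,\qquad Q_k\big(z^k(1-z/t)S\big)=0, \tag{2.4}$$

$$\int D_kF\,D_kG\,\lambda w\,d\nu=[z^0]\,wFG^*-[z^{2k+2}]\,wFG, \tag{2.5}$$

$$\int Q_kF\,Q_kG\,w\,d\nu=[z^0]\,wFG^*-[z^{2k+2}]\,wBFG. \tag{2.6}$$

*Proof.* The shift rules follow from the definitions. Both operators commute with multiplication by polynomials in $\lambda$. Together with $\lambda=(1-tz)(1-t/z)$, this gives (2.3).

For (2.4), observe that $D_k(z^k)=1$, $D_k(z^{k+1})=0$ and $(1-tz)(1-z/t)=-z\lambda/t$.

On the circle, $D_kF=-\operatorname{Im}(z^{-k-1}F)/\sin\omega$. The identity $2\operatorname{Im}u\operatorname{Im}v=\operatorname{Re}(u\bar v-uv)$ then gives (2.5). Applying (2.5) to $(1-tz)F$, $(1-tz)G$ and the weight $w/\lambda$ gives (2.6). ∎

Put $U_k=D_k1$ and $\pi_k=Q_k1$. For $k\ge0$ these have degree $k$, and by Lemma 2.3 they are orthonormal for $\lambda\,d\nu$ and $d\nu$, respectively. The lemma also gives

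$$\lambda U_k=\pi_k-t\pi_{k+1},\qquad \pi_k|_{\lambda=0}=t^{-k},\qquad\int(D_kF)^2\lambda\,d\nu\le2\|F\|_2^2. \tag{2.7}$$

We next encode the gradient and the direction in one polynomial. This adapts the Jost function of scattering theory for orthogonal polynomials [11]. Here the recurrence coefficients are not given in advance, since they depend on that polynomial. Put

$$a_k=\alpha_k-1,\qquad u_k=\beta_{k+1}/t^2-1.$$

Starting from $X_0=0$, define

$$\begin{aligned}
F_k&=1+(1-z/t)X_k,&\quad N_k&=z^kD_kF_k=\frac{F_k-z^{2k+2}F_k^*}{1-z^2},\\
Y_k&=X_k+a_kN_k,& H_k&=1+(1-z/t)Y_k,\\
X_{k+1}&=Y_k+t\alpha_ku_k\,zN_k.
\end{aligned} \tag{2.8}$$

By induction, $X_k$, $N_k$ and $Y_k$ are polynomials of degree at most $2k-1$, $2k$ and $2k$, respectively. Set

$$M_k=[z^0]\,wH_kH_k^*,\qquad J_k=[z^1]\,wH_kH_k^*,\qquad\gamma_{k,i}=[z^{2k+i}]\,wBH_k^2\quad(i=2,3,4).$$

**Lemma 2.4.** *Under Assumption 2.1, Algorithm 1 satisfies $q_k=t^kQ_kF_k$ and $d_k=-t^kD_kF_k$. Moreover,*

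$$a_k=\frac{[z^{2k+2}]\,w(1-B)F_k^2}{[z^0]\,wF_kF_k^*-[z^{2k+2}]\,wF_k^2},\qquad
1+u_k=\theta\,\frac{M_k-\gamma_{k,4}-(h/t)(J_k-\gamma_{k,3})}{M_k-\gamma_{k,2}}. \tag{2.9}$$

*Proof.* The representation holds for $k=0$. Suppose that it holds for $k$. By (2.4), $Q_kH_k=Q_kF_k$ and $D_kH_k=\alpha_kD_kF_k$. Hence $s_k=-t^kD_kH_k$, and (2.3) gives

$$q_{k+1}=q_k+\lambda s_k=t^{k+1}Q_{k+1}H_k,$$

$$-d_{k+1}=q_{k+1}-\beta_{k+1}s_k=t^{k+1}\big(D_{k+1}H_k+tu_kD_kH_k\big).$$

By (2.4) with index $k+1$, these equal $t^{k+1}Q_{k+1}F_{k+1}$ and $t^{k+1}D_{k+1}F_{k+1}$. This proves the representation.

The formula for $a_k$ follows from (2.5) and (2.6). Since $q_k=t^kQ_{k+1}(zH_k)$, equation (2.6) also gives

$$\frac{\|q_k\|^2}{t^{2k}}=M_k-\gamma_{k,2},\qquad\frac{q_{k+1}^Tq_k}{t^{2k+1}}=J_k-\gamma_{k,3},\qquad\frac{\|q_{k+1}\|^2}{t^{2k+2}}=M_k-\gamma_{k,4}. \tag{2.10}$$

Substitution in Step 3 gives the formula for $u_k$. ∎

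If $w=1$ and $\theta=1$, then (2.9) gives $a_k=u_k=0$ for all $k$ and every $h$. In that case the gradients $q_k=t^k\pi_k$ are mutually orthogonal, and NH is linear CG.

For the rest of this section, fix $\kappa_0>1$ and assume that $\kappa\ge\kappa_0$. The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\kappa_0$. For $h>0$, put

$$\delta=\theta-1,\qquad\Delta=|\delta|/h+\|w-1\|_R .$$

The next lemma shows that the PRP term removes about a fraction $h$ of the momentum error at each iteration.

**Lemma 2.5.** *There is $c>0$ such that, under Assumption 2.1 with $h>0$ and $\Delta\le ch$,*

$$\sum_{k\ge0}R^{2k}\big(|a_k|+|u_k-\delta(1-h)^k|\big)=O\big(\Delta^2/h+\|w-1\|_R\big).$$

*In addition, $\|X_k\|_R=O(\Delta/h)$ and $\|X_k\|_\infty=O(\Delta)$ uniformly in $k$.*

*Proof.* Let $\varepsilon=K\Delta/h$, where $K\ge1$ will be chosen last. The estimates below hold for all sufficiently small $\varepsilon$, with constants independent of $K$. Put $V=\varepsilon^2h+\|w-1\|_R\le2\varepsilon h$. We prove by induction on $n$ that

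$$\sum_{k<n}R^{2k}(|a_k|+|u_k|)\le\varepsilon h. \tag{2.11}$$

This is trivial for $n=0$. Assume it for some $n$. For a family of series $G_0,\dots,G_n$, write

$$[\![G_k]\!]=\sum_jR^{\max(j,0)}\max_{k\le n}\big|[z^j]G_k\big|.$$

This norm is submultiplicative for termwise products of families. For $i\ge0$ it satisfies

$$\sum_{k\le n}R^{2k}\big|[z^{2k+i}]G_k\big|\le[\![G_k]\!]\le\|G_0\|_R+\sum_{k<n}\|G_{k+1}-G_k\|_R. \tag{2.12}$$

*Part 1: the polynomials.* Each coefficient of $N_k$ is a partial sum of coefficients of $F_k-z^{2k+2}F_k^*$. Also $\sum_{j\le2k}R^j=O(R^{2k}/h)$. Therefore

$$\|N_k\|_\infty\le2\|F_k\|_R,\quad\|N_k\|_R=O(R^{2k}/h)\|F_k\|_R,\quad\|(1-z^2)N_k\|_R=O(R^{2k})\|F_k\|_R. \tag{2.13}$$

For $k<n$ we have $\alpha_k\le2$, so (2.8) yields

$$\|F_{k+1}\|_R\le\big(1+O(R^{2k}/h)(|a_k|+|u_k|)\big)\|F_k\|_R .$$

By (2.11), $\|F_k\|_R=O(1)$ for $k\le n$. Summing the increments of $X_k$ now gives

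$$[\![X_k]\!]=O(\varepsilon),\qquad[\![(1-z^2)X_k]\!]=O(\varepsilon h),\qquad\max_{k\le n}\|X_k\|_\infty=O(\varepsilon h). \tag{2.14}$$

*Part 2: the step lengths.* The denominator of $a_k$ in (2.9) is $1+O(\varepsilon)$. By (2.2),

$$(1-B)F_k^2=(1-B)+2(1-z^2)X_k+(1-z^2)X_k(F_k-1).$$

The first two terms contain no power above $z^{2k+1}$. The last family has norm $O(\varepsilon^2h)$. Multiplication by $w$ adds a family of norm $O(\|w-1\|_R)$. Hence (2.12) gives

$$\sum_{k\le n}R^{2k}|a_k|=O(V). \tag{2.15}$$

Combining (2.13)–(2.15), we obtain $[\![H_k-1]\!]=O(\varepsilon)$ and $[\![(1-z^2)(H_k-1)]\!]=O(\varepsilon h)$. In particular, $M_k-1$, $J_k$ and $\gamma_{k,i}$ are all $O(\varepsilon)$.

*Part 3: the parameter.* Again by (2.2),

$$BH_k^2=B+2(z^2-z/t)Y_k+B(H_k-1)^2.$$

At powers $z^{2k+2}$ and above, the first two terms contribute only $2a_k[z^{2k}]N_k=O(|a_k|)$. The last family has norm $O(\varepsilon^2)$, and its product with $1-z^2$ has norm $O(\varepsilon^2h)$. Treating $w$ as before, we find

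$$\sum_{k\le n}R^{2k}\big(|\gamma_{k,4}-\gamma_{k,2}|+h|\gamma_{k,2}|+h|\gamma_{k,3}|\big)=O(V).$$

Define

$$v_k=\theta\Big(1-\frac{hJ_k}{tM_k}\Big)-1.$$

By (2.9), $|u_k-v_k|$ is at most a constant times the bracket in the last sum. Thus

$$\sum_{k\le n}R^{2k}|u_k-v_k|=O(V). \tag{2.16}$$

*Part 4: the feedback.* For $k<n$, let

$$G=H_{k+1}-H_k=(1-z/t)\big(t\alpha_ku_kzN_k+a_{k+1}N_{k+1}\big).$$

Then $\|G\|_\infty=O(|u_k|+|a_{k+1}|)$. Since $N_k(0)=F_k(0)=1+O(\varepsilon)$, we have

$$[z^1]G=tu_k+O(\varepsilon|u_k|+|a_{k+1}|),\qquad[z^1]G^*=0.$$

Now write

$$wH_{k+1}H_{k+1}^*-wH_kH_k^*=G\,wH_{k+1}^*+G^*\,wH_k .$$

The coefficients of $wH_{k+1}^*-1$ and of $wH_k-1$ have absolute sum $O(\varepsilon)$. It follows that

$$J_{k+1}-J_k=tu_k+O(\varepsilon|u_k|+|a_{k+1}|),\qquad M_{k+1}-M_k=O(|u_k|+|a_{k+1}|).$$

Because $J_k$, $M_k-1$ and $\delta$ are $O(\varepsilon)$, we conclude that

$$v_{k+1}=(1-h)v_k+O(h)\big(|u_k-v_k|+\varepsilon|u_k|+|a_{k+1}|\big). \tag{2.17}$$

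Also $H_0=1+a_0(1-z/t)$, so $J_0=O(V)$ and $v_0=\delta+O(hV)$.

Solve (2.17) and sum with weights $R^{2k}$, using $R^2(1-h)\le1-h/2$. By (2.11), (2.15) and (2.16), the result is $\sum_{k\le n}R^{2k}|v_k-\delta(1-h)^k|=O(V)$. Hence there is $C_1\ge2$, independent of $n$ and $K$, such that

$$\sum_{k\le n}R^{2k}\big(|a_k|+|u_k-\delta(1-h)^k|\big)\le C_1V. \tag{2.18}$$

In particular,

$$\sum_{k\le n}R^{2k}(|a_k|+|u_k|)\le2|\delta|/h+C_1V\le C_1\Delta+C_1\varepsilon^2h.$$

Take $K=2C_1$, and then take $c$ so small that all the preceding estimates apply and $C_1\varepsilon\le1/2$. The last bound is then at most $\varepsilon h$, which closes the induction. The lemma follows from (2.14) and (2.18). ∎

**Theorem 2.6.** *For every $\kappa_0>1$ there are $c,C>0$ with the following property. Suppose that Assumption 2.1 holds, that $\kappa\ge\kappa_0$, and that*

$$h>0,\qquad|\theta-1|\le ch^2,\qquad\|w-1\|_R\le ch.$$

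*Then Algorithm 1 satisfies the following.*

*(i) For all $k\ge1$, we have $\|q_k\|\le2t^k\|q_0\|$ and $\ell_k\le C\Delta^2/h\le1/2$. In particular,*
$$\eta(x_k^{CG})\le\eta(x_k)<\eta(x_{k-1}^{CG}).$$

*(ii) The step $\alpha_k$ and the momentum $\alpha_k\beta_k$ tend to Polyak's values $1/\tau$ and $t^2$, while*
$$\frac{q_{k+1}^Tq_k}{\|q_{k+1}\|\|q_k\|}\longrightarrow\frac{t(\theta-1)}{h\theta}.$$

*(iii) If $w=1$, then*
$$\lim_{k\to\infty}\ell_k=\frac{t^2(\theta-1)^2}{h^3(2-h)}\Big(1+O\big(|\theta-1|/h^2\big)\Big).$$

*(iv) If $3\sigma\le(\frac12-\phi)\sqrt{\mu L}$, then every step satisfies (1.3).*

*Proof.* After decreasing $c$, Lemma 2.5 applies. We keep the notation of its proof.

(i) The gradient bound follows from (2.10). For the lag, let $\|P\|_E^2=\int P^2\lambda^{-1}w\,d\nu$, so that $2(\eta(x_k)-\eta^*)=\|q_k\|_E^2$. In this norm, $q_k^{CG}$ is orthogonal to every $\lambda S$ with $\deg S<k$. Therefore

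$$\ell_k=\frac{\|q_k-q_k^{CG}\|_E^2}{\|q_{k-1}^{CG}-q_k^{CG}\|_E^2}. \tag{2.19}$$

We compare both gradients with $t^k\pi_k$. By Lemma 2.4 and (2.3),

$$q_k-t^k\pi_k=-t^{k-1}\lambda D_{k-1}X_k. \tag{2.20}$$

Since $\|X_k\|_2^2\le\|X_k\|_\infty\|X_k\|_R=O(\Delta^2/h)$, equation (2.7) gives $\|q_k-t^k\pi_k\|_E=O(t^k\Delta/\sqrt h)$.

Next write $t^k\pi_k-q_k^{CG}=\lambda S$ with $\deg S<k$. Orthogonality and the identity $w\pi_k=\sum_jw_j\pi_{k-j}$ give

$$\|\lambda S\|_E^2=t^k\int\pi_kS\,w\,d\nu=t^k\sum_{j\ge1}w_j\int\pi_{k-j}S\,d\nu.$$

Iterating (2.3) yields $\pi_{k-j}=t^j\pi_k+\lambda D_{k-j}\big(\sum_{i=0}^{j-1}t^iz^{-i}\big)$. By (2.7) and the Cauchy–Schwarz inequality, the $j$th integral is $O(\sqrt j)\|\lambda S\|_E$. Since $\sqrt j=O(R^j/\sqrt h)$, we obtain $\|\lambda S\|_E=O(t^k\Delta/\sqrt h)$.

Finally, $t^{k-1}\pi_{k-1}-t^k\pi_k=t^{k-1}\lambda U_{k-1}$ has norm $t^{k-1}(1+O(\varepsilon))$. For small $c$, the denominator in (2.19) is therefore at least $t^{2k-2}/2$. Its numerator is $O(t^{2k}\Delta^2/h)$, and $\Delta^2/h\le4c^2$. This proves (i).

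(ii) The quantities $a_k$, $u_k$, $v_k$ and $\gamma_{k,i}$ tend to zero. The claims follow from (2.10) and the definition of $v_k$.

(iii) Here $q_k^{CG}=t^k\pi_k$. Equations (2.5), (2.19) and (2.20) give $\ell_k=\|X_k\|_2^2-[z^{2k}]X_k^2$. By (2.11) and (2.13), $X_k$ converges in $\|\cdot\|_R$ to

$$X=\sum_{k\ge0}(a_k+t\alpha_ku_kz)N_k,$$

so $\ell_k\to\|X\|_2^2$. Compare $X$ with

$$\widetilde X=t\delta\sum_{k\ge0}(1-h)^k(z+z^3+\dots+z^{2k+1})=\frac{t\delta}{h}\sum_{j\ge0}(1-h)^jz^{2j+1}.$$

We have $\|N_k-(1+z^2+\dots+z^{2k})\|_\infty=O(\varepsilon)$. Thus the $k$th summands of $X$ and $\widetilde X$ differ by a polynomial with at most $2k+2$ coefficients, each of size

$$O\big(|a_k|+|u_k-\delta(1-h)^k|+\varepsilon|u_k|\big).$$

Since $\sqrt{2k+2}=O(R^{2k}/\sqrt h)$, equations (2.11) and (2.18) give $\|X-\widetilde X\|_2=O(\varepsilon^2\sqrt h)$. Now $\|\widetilde X\|_2^2=t^2\delta^2/(h^3(2-h))$ and $\varepsilon=K|\delta|/h^2$, which proves (iii).

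(iv) An exact step satisfies the second condition in (1.3). It satisfies the first if and only if $(\frac12-\phi)d_k^TAd_k\ge\sigma\|d_k\|^2$. By (2.5), $d_k^TAd_k=t^{2k}(1+O(\varepsilon))$. Since $|D_kF_k|\le\|F_k\|_R/\sin\omega$,

$$\|d_k\|^2\le t^{2k}(1+O(\varepsilon))\frac2\pi\int_0^\pi\frac{d\omega}{\lambda}=t^{2k}\,\frac{2+O(\varepsilon)}{1-t^2}.$$

In the original scale, this gives $d_k^TAd_k/\|d_k\|^2\ge\tau(1-t^2)/3=\sqrt{\mu L}/3$. ∎

Part (ii) explains how the error is absorbed. When $\theta\neq1$, consecutive gradients do not become orthogonal. They settle at the angle for which the PRP term cancels the wrong scale.

**Remark 2.7.** The restriction on $\sigma$ has the right order. Let $w=1$, and consider any descent method with $x_k\in x_0+\mathcal K_k$ that satisfies (1.3) and $\ell_k\le1$ for all $k$. Then $\sigma\|s_k\|^2\le\eta(x_k)-\eta(x_{k+1})\le t^{2k-2}$. The steps must cover the distance $\|A^{-1}q_0\|$, which equals $(1-t^2)^{-3/2}$ because $\lambda^{-1}=(1-t^2)^{-1}\sum_{j\ge0}t^j\pi_j$. Summing the bounds on $\|s_k\|$ gives $\sigma\le(1+1/t)^2\sqrt{\mu L}$.

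**Remark 2.8.** Theorem 2.6 also holds for the conventional direction

$$d_k=-q_k+\theta\big((1-h)\beta_k^{FR}+h\beta_k^{PRP}\big)d_{k-1},$$

where $\beta_k^{FR}=\|q_k\|^2/\|q_{k-1}\|^2$ and $\beta_k^{PRP}=q_k^Ty_{k-1}/\|q_{k-1}\|^2$. This choice divides the expression for $1+u_k$ in (2.9) by $\alpha_k$. The change is $O(|a_k|)$, so (2.16) and the rest of the proof remain valid.

## 3. Lower Bounds

Until Proposition 3.4, Assumption 2.1 holds with $w=1$, and $\kappa>1$ is arbitrary. Then $q_k^{CG}=t^k\pi_k$, and $2(\eta(x_k^{CG})-\eta^*)=\sum_{j\ge k}t^{2j}$ by (2.7). Every method with $x_k\in x_0+\mathcal K_k$ therefore satisfies

$$\frac{\eta(x_k)-\eta^*}{\eta(x_0)-\eta^*}=t^{2k}\Big(1+\frac{1-t^2}{t^2}\,\ell_k\Big).$$

So the rate in Theorem 2.6 cannot be improved. Moreover, $\ell_k$ is bounded exactly when the method stays a bounded number of iterations behind CG.

**Lemma 3.1.** *Let $x_k\in x_0+\mathcal K_k$. Write $t^{-k}q_k=\sum_{j=0}^kc_j\pi_j$, and put $\Phi_k(z)=\sum_{j=0}^kc_{k-j}z^j$ and $\Lambda_k=1+\ell_k/t^2$. Then*

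$$\Phi_k(t)=1,\qquad\frac1{2\sqrt{\Lambda_k}}\le\|\Phi_k\|_2=t^{-k}\|q_k\|\le2\sqrt{\Lambda_k}.$$

*Proof.* Write $t^{-k}q_k=\pi_k+\lambda\sum_{j=0}^{k-1}p_jU_j$, and set $p_k=1$ and $p_{-1}=0$. By (2.19), $\sum_{j=0}^kp_j^2=\Lambda_k$. By (2.7), $c_j=p_j-tp_{j-1}$. This gives $\Phi_k(t)=p_k=1$ and the upper bound. The lower bound follows from

$$1\le\sum_{j=0}^k(p_j^2-t^2p_{j-1}^2)=\sum_{j=0}^kc_j(p_j+tp_{j-1})\le2\sqrt{\Lambda_k}\,\|\Phi_k\|_2.\qquad∎$$

The next theorem concerns every method that is optimal up to a constant factor, whereas [9] concerns the exactly optimal one. It assumes neither a line search nor a sign for the coefficients. The proof uses right limits, a device from the spectral theory of Jacobi matrices [12]. The case of zero momentum is akin to Wagner's theorem [13] on unbounded products of linear factors.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $w=1$. Let $x_{k+1}=x_k-\alpha_kq_k+m_k(x_k-x_{k-1})$, where $m_0=0$ and the real sequences $\{\alpha_k\}$ and $\{m_k\}$ are bounded. If $\{\ell_k\}$ is bounded, then there are $M>1$ and arbitrarily long, arbitrarily late intervals $I$ of integers such that*

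$$\frac1M\le\prod_{k\in I}|\tau\alpha_k|\le M,\qquad\frac1M\le\prod_{k\in I}\frac{|m_k|}{t^2}\le M.$$

*Proof.* The gradients satisfy $q_{k+1}=(1+m_k-\alpha_k\lambda)q_k-m_kq_{k-1}$. Also

$$\lambda\pi_j=(1+t^2)\pi_j-t\pi_{j-1}-t\pi_{j+1},\qquad\pi_{-1}=t\pi_0. \tag{3.1}$$

Put $\xi_k=(1+m_k-\alpha_k(1+t^2))/t$. Comparing the coefficients of $\pi_1,\dots,\pi_{k+1}$ shows that, modulo $z^{k+1}$,

$$\Phi_{k+1}=\big(\alpha_k(1+z^2)+\xi_kz\big)\Phi_k-t^{-2}m_kz^2\Phi_{k-1}. \tag{3.2}$$

By Lemma 3.1, the $\Phi_k$ lie in a closed ball of the Hardy space $H^2$. This ball is compact and metrizable in the weak topology. Let $\Omega$ be the set of coordinatewise limits of the shifted sequences $(\Phi_{i+k},\alpha_{i+k},m_{i+k})_k$ along subsequences $i\to\infty$. It is a nonempty compact metrizable space of two-sided sequences, and the shift is a homeomorphism of it.

Fix a point of $\Omega$, again written $(\Phi_k,\alpha_k,m_k)_{k\in\mathbb Z}$. It satisfies (3.2) exactly, and $\Phi_k(t)=1$ for all $k$. We attach two sequences to it.

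First, let $N$ be the least order of vanishing at $z=0$ among all the $\Phi_k$, and put $f_k=|[z^N]\Phi_k|$. Not all $f_k$ vanish, and (3.2) gives

$$f_{k+1}=|\alpha_k|f_k. \tag{3.3}$$

Second, on the unit circle put $\psi_k=z^{-k}\Phi_k$ and $g_k=\|\operatorname{Im}(\psi_{k+1}\overline{\psi_k})\|_{L^1}$. Equation (3.2) becomes

$$\psi_{k+1}=(2\alpha_k\cos\omega+\xi_k)\psi_k-t^{-2}m_k\psi_{k-1}.$$

Its coefficients are real, so

$$g_k=t^{-2}|m_k|\,g_{k-1}. \tag{3.4}$$

Suppose that all $g_k$ vanish. A nonzero $H^2$ function is nonzero almost everywhere on the circle, so every ratio $\psi_k/\psi_0$ is real almost everywhere. With the unimodular function $\Theta=\psi_0/\overline{\psi_0}$, this says that

$$\Phi_k=\Theta\,z^{2k}\,\overline{\Phi_k}.$$

The functions $z^{2k}\overline{\Phi_k}$ are bounded in $L^2$ and have Fourier support in $(-\infty,2k]$. They therefore tend weakly to zero as $k\to-\infty$, and so do the $\Phi_k$. This contradicts $\Phi_k(t)=1$. Hence not all $g_k$ vanish.

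The $f_k$ and $g_k$ are uniformly bounded functions on $\Omega$. They are Borel, since the weak and norm topologies of $H^2$ have the same Borel sets. By the Krylov–Bogolyubov theorem, $\Omega$ carries a shift-invariant probability measure.

The events $\{f_k=0\}$ increase with $k$, have equal probabilities, and have empty intersection. Each therefore has probability zero. The same holds for the events $\{g_k=0\}$. Thus, for some $c_0>0$, the event $\{f_1\ge c_0,\ g_0\ge c_0\}$ has positive probability. By the Poincaré recurrence theorem, some point of this event has $f_{n+1}\ge c_0$ and $g_n\ge c_0$ for infinitely many $n>0$.

For these $n$, equations (3.3) and (3.4) place $\prod_{k=1}^n|\alpha_k|$ and $\prod_{k=1}^n(|m_k|/t^2)$ between fixed positive constants. Each finite block of a point of $\Omega$ is a limit of arbitrarily late blocks of the original sequence. The theorem follows. ∎

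**Theorem 3.3.** *Suppose that Assumption 2.1 holds with $w=1$, and run Algorithm 1. If $h>0$, then*

$$\limsup_{k\to\infty}\ell_k\ge\frac{t^3}{4h}\Big|1-\frac1\theta\Big|-t^2.$$

*If $h=0$ and $\theta\ne1$, then $\limsup_k\ell_k=\infty$. Consequently, for fixed $h$, the set of $\theta$ with bounded lag contains a neighborhood of $1$ when $r_1>0$, and equals $\{1\}$ when $r_1=0$.*

*Proof.* Suppose that $\Lambda=\limsup_k\Lambda_k$ is finite. Put $\Gamma_k=t^{-k}\|q_k\|$ and $e_k=h\,q_k^Tq_{k-1}/\|q_k\|^2$. By Lemma 3.1, the $\Gamma_k$ lie between positive constants, and

$$\limsup_k|e_k|\le\limsup_k\frac{h\Gamma_{k-1}}{t\Gamma_k}\le\frac{4h\Lambda}{t}.$$

Algorithm 1 is a momentum method with $m_k=\alpha_k\beta_k$, that is,

$$\frac{m_k}{t^2}=\theta\,\alpha_k\,\frac{\Gamma_k^2}{\Gamma_{k-1}^2}\,(1-e_k). \tag{3.5}$$

Since $\|d_k\|\ge\|q_k\|$, we have $0<\alpha_k\le1/\mu$. Hence both coefficient sequences are bounded, and Theorem 3.2 applies.

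Multiply (3.5) over the intervals $I$ of that theorem. The factors $\Gamma_k$ telescope, so $\theta^{|I|}\prod_{k\in I}|1-e_k|$ stays between positive constants. For every $\bar e>4h\Lambda/t$, this forces $\theta(1-\bar e)\le1\le\theta(1+\bar e)$. Therefore

$$|1-1/\theta|\le4h\Lambda/t,$$

which proves the first two statements. The last follows from Theorem 2.6 and the fact that NH is linear CG when $\theta=1$. ∎

We now drop Assumption 2.1. Note that $r_2/((r_3+r_4)\mu)\ge\theta(1-h)\kappa/4$. For fixed $\theta$ and $h<1$, the next result therefore gives a convergence factor no better than $1-O(1/\kappa)$.

**Proposition 3.4.** *Let $K=r_2/((r_3+r_4)\mu)\ge4$. There are a quadratic on $\mathbb R^2$ with spectrum in $[\mu,L]$ and a starting point such that Algorithm 1 never stops and, for all large $k$,*

$$\eta(x_{k+1})-\eta^*\ge(1-2/K)\,(\eta(x_k)-\eta^*).$$

*Proof.* After dividing the objective by $\mu$, take $A=\operatorname{diag}(1,1+\epsilon)$ and $q_0=(1,1)^T$. With $K'=r_1/((r_3+r_4)\mu)$, the parameter becomes

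$$\beta_{k+1}=\frac{K'q_{k+1}^Ty_k+K\|q_{k+1}\|^2}{\|q_k\|^2}.$$

We take $\epsilon>0$ small in terms of $K$, $K'$ and $\kappa$. Implied constants in this proof depend on $K$ and $K'$.

Let $e=d_k/\|d_k\|$, and choose a unit vector $n\perp e$ such that $q_k=p(-e+T_kn)$ with $p>0$ and $T_k\ge0$. Put $\chi_k=n^TAe/e^TAe$, so that $|\chi_k|\le\epsilon/2$. Then

$$s_k=\frac{pe}{e^TAe},\qquad y_k=p(e+\chi_kn),\qquad q_{k+1}=p(T_k+\chi_k)n.$$

As long as $q_{k+1}\neq0$, it follows that

$$T_{k+1}=\frac{|\beta_{k+1}|\|s_k\|}{\|q_{k+1}\|}=\frac{|KT_k+(K+K')\chi_k|}{(1+T_k^2)\,e^TAe}=f(T_k)+O(\epsilon),\qquad f(T)=\frac{KT}{1+T^2}.$$

Since $T_0=0$ and $|\chi_0|=\epsilon/(2+\epsilon)$, we have $q_1\ne0$ and $T_1\ge T_*:=(K+K')\epsilon/4\ge\epsilon$. If $T_*\le T_k\le1/2$, then

$$T_{k+1}\ge\frac{(K-2)T_k}{\frac54(1+\epsilon)}\ge\frac32T_k .$$

Also $f\le K/2$ everywhere, and $f$ maps $[1/2,K]$ into $[16/17,K/2]$. So $T_k$ enters $[1/2,K]$ and stays there. Throughout, $T_k>|\chi_k|$ for $k\ge1$, so the algorithm does not stop.

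In the variable $\log T$, the map $f$ has derivative $(1-T^2)/(1+T^2)$. It is thus a strict contraction on this interval, with fixed point $\sqrt{K-1}$. Hence $\limsup_k|T_k-\sqrt{K-1}|=O(\epsilon)$. The fraction of $\eta(x_k)-\eta^*$ removed by step $k$ is at most $(1+\epsilon)/(1+T_k^2)$, which is eventually at most $2/K$. ∎

### 3.1. Application to Finite and Random Quadratics

The lag $\ell_k$ is a rational function of the moments $q_0^TA^jq_0$ with $j\le2k-1$. It is continuous at the moments of $\nu$, because every denominator arising in NH and CG is positive there.

Consider the $n\times n$ tridiagonal matrix with diagonal $\tau(1,1+t^2,\dots,1+t^2)$ and off-diagonal entries $-\tau t$, and let $q_0$ be the first coordinate vector. By (3.1), its moments agree with those of $\nu$ up to degree $2n-1$. Its lags for $k\le n$ are therefore exactly those studied above with $w=1$. In particular, if $r_1=0$ and $\theta\ne1$, then $\max_{k\le n}\ell_k\to\infty$ as $n\to\infty$.

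**Corollary 3.5.** *Fix $\mu$, $L$ and weights satisfying the hypotheses of Theorem 2.6 with $w=1$. Let $A=\tau GG^T/m$, where $G\in\mathbb R^{n\times m}$ has independent standard normal entries and $n/m\to t^2$. Let $x_0=0$, and let $b$ be a deterministic unit vector. Fix $\epsilon\in(0,1)$. With probability tending to one as $n\to\infty$, NH with exact line search needs at most one iteration more than linear CG to reduce $\eta-\eta^*$ by the factor $\epsilon$.*

*Proof.* For this model, $b^TA^jb\to\int\lambda^jd\nu$ in probability for each $j$, and the extreme eigenvalues tend to $\mu$ and $L$ [7, 14]. By the Chebyshev bound for CG, there is a fixed $N$ such that CG reaches the tolerance within $N$ iterations, with probability tending to one. By continuity in the moments and Theorem 2.6(i), we also have $\ell_k<1$ for all $k\le N+1$, with probability tending to one. ∎

## 4. Conclusion

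With exact line search and a spectrum close to the Marchenko–Pastur law, the convergence result of [1] improves to the optimal rate, up to one iteration. This holds on an interval of scales whose relative width does not shrink as the condition number grows. On the Marchenko–Pastur law itself, such an interval exists exactly when $r_1>0$. The planar example rules out an accelerated bound over all quadratics for fixed $\theta$ and $h<1$.

We have not computed the constant $c$, and two questions remain open. For small $h$, the largest symmetric interval about $\theta=1$ on which the lag stays below one has width between the orders $h^2$ and $h$, and its exact order is not determined. For $r_1=0$ and $\theta\neq1$, we have proved an unbounded loss against CG, but not a strictly worse exponential rate.
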